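# The Price of Ties in Multipartite Ranking

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask how much ranking accuracy is lost when a ranking function may take only $m$ values. For multipartite ranking with arbitrary misranking costs, the answer is determined by the rank $2r$ of the skew-symmetric matrix of costs. For every distribution, $m$ grades recover all but a fraction $O(m^{-1-1/r})$ of the attainable reduction in risk, with a constant depending only on $r$. This order is exact whenever the vector of conditional class probabilities has a density. The rate $m^{-2}$ of bipartite ranking then holds precisely for the costs identified by Uematsu and Lee, while the pairwise AUC with $K$ categories has rate $m^{-1-1/\lfloor K/2\rfloor}$. For unit costs we also give a bound that does not depend on $K$. Under bounded mean square contingency, the sum of the losses beyond $m$ grades is $O(1/\log m)$, and this order cannot be improved.

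## 1 Introduction

Rankings are often reported on a coarse scale. Borrowers receive credit grades, patients are placed in risk groups, and a decision tree gives one score to all the instances in a leaf. Instances in the same grade are tied, so any information about their order is lost. The size of this loss determines how many grades a scale should have.

In bipartite ranking, a function with $m$ grades has a polygonal ROC curve. Choosing the grades amounts to approximating the optimal ROC curve by a polygon. Clémençon and Vayatis (2009, 2010) built ranking algorithms on this observation, with approximation error of order $m^{-2}$ for smooth optimal ROC curves. Clémençon and Robbiano (2015) extended tree-based ranking to several ordered categories under likelihood ratio monotonicity, which makes one function optimal for every pair of categories.

Uematsu and Lee (2013) studied multipartite ranking without such a restriction on the distribution. They showed that a ratio of two linear forms in the class probabilities is optimal if there are three categories, or if the misranking costs satisfy a quadratic identity. They also found that support vector ordinal regression with three categories targets a step function, and cautioned that its ties may increase the risk. The identity fails for unit costs as soon as there are four categories, so it excludes the usual pairwise AUC, or concordance index. For this criterion, preferences between instances can be cyclic, and the best ordering can depend on the marginal distribution of the attributes (Nowak-Vila et al. 2023). No tractable description of the optimum is available for general costs (Lukasik et al. 2025).

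Our aim is to determine the price of ties for arbitrary costs, which can be done without such a description. We arrange the costs in a skew-symmetric matrix of rank $2r$ and show that the excess risk of the best ranking with $m$ grades has order $m^{-1-1/r}$. The upper bound requires no assumption on the distribution. The lower bound holds for each fixed distribution whose class probabilities have a nonsingular law. The identity of Uematsu and Lee is the case $r=1$. For the pairwise AUC with five categories the rate is $m^{-3/2}$. In addition, we determine how much improvement over the elementary rate $1/m$ remains for unit costs when the number of categories is unrestricted. We are not aware of earlier sharp rates for any cost scheme with $r>1$.

Some earlier work is related to our method. We represent a ranking by a polygon in $\mathbb R^{2r}$ whose signed area measures its accuracy. Liu et al. (2026) use the planar version of this representation to solve the linear ordering problem of rank two by sorting. In higher dimensions, maximizing area over the orderings of given edges appears in Haim-Kislev's (2019) formula for the symplectic capacity of a polytope. Our packing argument adapts the use of Macbeath regions in convex geometry; see Bárány and Larman (1988). Rankings with ties have also been studied as summaries of distributions on permutations (Achab et al. 2018).

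Section 2 sets up the problem, and Section 3 gives the exact rate. Section 4 describes the geometric result behind the upper bound. Section 5 treats an unrestricted number of categories, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Review of Multipartite Ranking

Let $(X,Y)$ and $(X',Y')$ be independent and identically distributed, with $X$ in a measurable space $\mathcal X$ and $Y\in\{1,\dots,K\}$, $K\ge2$. Assume that $\pi_j=P(Y=j)>0$ for all $j$. Let $p(x)$ be the vector with entries $p_j(x)=P(Y=j\mid X=x)$. For $j<i$, let $c_{ji}\ge0$ be the cost of ranking category $j$ above category $i$. The risk of a measurable ranking function $f:\mathcal X\to\mathbb R$ is

$$R_0(f)=E\Big[c_{Y'Y}\Big(\mathbf 1\{f(X)<f(X')\}+\tfrac12\mathbf 1\{f(X)=f(X')\}\Big)\,\Big|\,Y>Y'\Big].$$

Uematsu and Lee (2013, Theorem 3) proved that $\sum_{i>1}c_{1i}p_i(x)/\sum_{j<K}c_{jK}p_j(x)$ minimizes $R_0$ if

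$$c_{1K}c_{ji}=c_{1i}c_{jK}-c_{1j}c_{iK}\qquad\text{for }1<j<i<K. \tag{1}$$

The condition is vacuous for $K\le3$.

Define the *cost matrix* $C$ by $C_{ji}=-C_{ij}=c_{ji}$ for $j<i$ and $C_{ii}=0$. It is skew-symmetric, so its rank is even. Write $\omega(u,v)=u^{\top}Cv$. This is a skew-symmetric bilinear utility in the sense of Fishburn (1982). The expression in parentheses in $R_0$ equals $\{1-\operatorname{sign}(f(X)-f(X'))\}/2$. By symmetry between the two observations,

$$R_0(f)=R_0(0)-\frac{G(f)}{2P(Y>Y')},\qquad G(f)=E\big[\omega(p(X),p(X'))\,\mathbf 1\{f(X)<f(X')\}\big],$$

where $R_0(0)$ is the risk of a constant function. We call $G(f)$ the *gain* of $f$.

Let $G^*$ be the supremum of $G$ over all ranking functions, and let $G_m$ be its supremum over functions with at most $m$ values. The *price of ties* is

$$\Delta_m=G^*-G_m .$$

The least excess risk with $m$ grades is thus $\Delta_m/\{2P(Y>Y')\}$. We do not assume that either supremum is attained.

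## 3 The Price of Ties for General Costs

Our first result is an upper bound that is uniform over distributions and over costs of a given rank.

**Theorem 1.** *For each $r\ge1$ there is a constant $B_r$ such that, for every $K$, every cost matrix of rank $2r$ and every distribution of $(X,Y)$,*

$$\Delta_m\le B_r\,G^*\,m^{-1-1/r}\qquad\text{for all }m\ge1 .$$

The bound is relative to $G^*$, so it remains informative when $X$ is only weakly related to $Y$. Its order is attained under a mild condition.

**Theorem 2.** *Suppose that the cost matrix has rank $2r\ge2$ and that the law of $p(X)$ is not singular with respect to Lebesgue measure on the probability simplex. Then there is $b>0$, depending on the costs and the distribution, such that*

$$\Delta_m\ge b\,m^{-1-1/r}\qquad\text{for all }m\ge1 .$$

Some condition is needed, since $\Delta_m$ is eventually zero when $\mathcal X$ is finite. The one above holds, for example, if $X\mid Y=j\sim N(\mu_j,\Sigma)$ with affinely independent means and nonsingular $\Sigma$. In that model the vector of log odds is a surjective affine function of $X$, so $p(X)$ has a density.

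The two theorems give condition (1) a new interpretation.

**Corollary 1.** *Suppose that the law of $p(X)$ is not singular.*

*(i) If $c_{1K}>0$, then $\Delta_m=O(m^{-2})$ if and only if (1) holds. When (1) fails, $\Delta_m\ge b\,m^{-3/2}$ for some $b>0$.*

*(ii) If $c_{ji}=1$ for all $j<i$, then $\Delta_m$ has exact order $m^{-1-1/\lfloor K/2\rfloor}$.*

Table 1 lists several examples. Its second row includes the costs that Uematsu and Lee (2013) associate with expected relevance, discounted cumulative gain and ordinal regression boosting. The rank in the third row follows from the binomial expansion of $(i-j)^3$ and the linear independence of $1,i,i^2,i^3$ on $\{1,\dots,K\}$.

Table 1: Exact orders for nonzero costs when the law of $p(X)$ is not singular

| Costs $c_{ji}$ | Categories | $r$ | $\Delta_m$ | Grades for excess risk $\varepsilon$ |
|---|---|---|---|---|
| arbitrary | $K=2,3$ | $1$ | $m^{-2}$ | $\varepsilon^{-1/2}$ |
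| $w_iw_j(s_i-s_j)$ | any $K$ | $1$ | $m^{-2}$ | $\varepsilon^{-1/2}$ |
| $(i-j)^3$ | $K\ge4$ | $2$ | $m^{-3/2}$ | $\varepsilon^{-2/3}$ |
| $1$ | $K=4,5$ | $2$ | $m^{-3/2}$ | $\varepsilon^{-2/3}$ |
| $1$ | any $K$ | $\lfloor K/2\rfloor$ | $m^{-1-1/r}$ | $\varepsilon^{-r/(r+1)}$ |

## 4 Relation to Polygons of Maximal Area

### 4.1 Rankings as Polygons

Suppose that $f$ has finitely many level sets $S_1,\dots,S_n$, in increasing order of score, and put $v_k=E[p(X)\mathbf 1\{X\in S_k\}]$. Then

$$G(f)=\sum_{k<l}\omega(v_k,v_l).$$

We call this sum the *area* of the sequence $v_1,\dots,v_n$. The next lemma allows us to divide instances fractionally among grades.

**Lemma 1.** *If $\phi_1,\dots,\phi_m:\mathcal X\to[0,1]$ are measurable and sum to one, then the sequence $E[\phi_k(X)p(X)]$, $k=1,\dots,m$, has area at most $G_m$.*

More generally, let $\omega$ be a skew-symmetric bilinear form on a finite-dimensional real vector space, and let $\gamma$ be a Lipschitz curve in that space, defined on $[0,1]$. For an interval $I=[t_1,t_2]$, put

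$$v(I)=\gamma(t_2)-\gamma(t_1),\qquad Z(I)=\Big\{\int_I\phi\gamma' : 0\le\phi\le1\Big\},$$

$$A(I)=\iint_{t_1<s<t<t_2}\omega(\gamma'(s),\gamma'(t))\,ds\,dt=\int_I\omega(\gamma(t)-\gamma(t_1),\gamma'(t))\,dt .$$

We call $A(I)$ the area of $I$. For a polygon, $A([0,1])$ is the area of its sequence of edges. If $I$ is partitioned into consecutive intervals $I_1,\dots,I_m$, then

$$A(I)=\sum_k A(I_k)+\sum_{k<l}\omega(v(I_k),v(I_l)). \tag{2}$$

We say that $\gamma$ is *taut* if it has the following two properties.

- **(T1)** $\omega(\gamma(t_2)-\gamma(t_1),\gamma(t_3)-\gamma(t_2))\ge0$ whenever $t_1\le t_2\le t_3$.
- **(T2)** $|\omega(u,v)|\le4A(I)$ for every interval $I$ and all $u,v\in Z(I)$.

For a taut curve, $A$ is non-negative by (T2) and superadditive by (2) and (T1). In particular, it is monotone under inclusion.

**Lemma 2.** *Suppose that no permutation of $v_1,\dots,v_n$ has larger area than the given order. Then the polygon with these successive edges is taut.*

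Let $D_I(m)$ be the minimum of $\sum_kA(I_k)$ over partitions of $I$ into at most $m$ intervals. This quantity controls the price of ties, as follows.

Rounding and truncating a ranking function more and more finely makes the indicator in $G$ converge pointwise. Hence, for any $\delta>0$, some function with finitely many values has gain at least $G^*-\delta$. Reorder its level sets to maximize the gain. By Lemma 2 this gives a taut polygon with $G^*-\delta\le A([0,1])\le G^*$.

Given a partition $I_1,\dots,I_m$ of $[0,1]$, let $\phi_k$ equal, on each level set, the fraction of the corresponding edge traversed during $I_k$. Then $E[\phi_k(X)p(X)]=v(I_k)$. Lemma 1 and (2) show that this polygon satisfies

$$\Delta_m\le\delta+D_{[0,1]}(m)\qquad\text{for all }m. \tag{3}$$

For example, traverse each edge in time equal to the probability of its level set. Then $\gamma'(t)$ is a probability vector, and $m$ equal intervals give the elementary bound

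$$\Delta_m\le\frac{\max_{j<i}c_{ji}}{2m}. \tag{4}$$

### 4.2 Partitions of Taut Curves

The improvement on (4) comes from the following geometric result.

**Proposition 1.** *Let $\alpha_r=r/(2r+1)$. For each $r\ge0$ there is a constant $L_r\ge1$ with the following property. If $\omega$ has rank at most $2r$, $\gamma$ is taut, $A([0,1])\le1$ and $0<\varepsilon\le1$, then $[0,1]$ can be partitioned into at most $L_r\varepsilon^{-\alpha_r}$ intervals of area at most $\varepsilon$.*

Informally, the exponent comes from a comparison of volumes. Suppose that the curve consists of $m$ arcs of length about $1/m$ and area about $\varepsilon$, each spreading in all $2r$ dimensions. Each $Z(I)$ then contains a core of volume about $\varepsilon^r$, and (T1) limits the overlap of these cores. They all lie in a ball of radius about $1/m$, so $m\varepsilon^r\lesssim m^{-2r}$. Arcs that are nearly flat escape this argument. We treat them by induction on $r$, using (T2) to obtain compactness.

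Lemma 2 and Proposition 1 do not require the edges to be vectors of probabilities. Together with the rounding in the proof of Lemma 1, they apply to any real skew-symmetric matrix $W$ of rank $2r$, whatever its size. Some ordering with at most $m$ tied groups, in which tied pairs contribute zero, attains at least the fraction $1-B_rm^{-1-1/r}$ of $\max_\sigma\sum_{k<l}W_{\sigma(k)\sigma(l)}$.

## 5 Extension to Many Categories

In this section all costs equal one. The exponent in Corollary 1 tends to one as $K$ grows, and the order in (4) cannot be improved uniformly in $K$. Indeed, let $Y=X$ be uniform on $2m$ categories. Then $G^*=\{1-1/(2m)\}/2$. Every $f$ with at most $m$ values has $G(f)\le P(f(X)<f(X'))\le(1-1/m)/2$, so $\Delta_m\ge1/(4m)$.

In this example $X$ predicts $Y$ perfectly. To measure the strength of dependence, define

$$\chi=E\sum_{j=1}^K\frac{p_j(X)^2}{\pi_j},$$

which is one plus Pearson's mean square contingency.

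**Theorem 3.** *For unit costs, the following hold with absolute constants $B,b>0$.*

*(i) For every $K$, every distribution and every $m\ge2$,*

$$\sum_{n>m}\Delta_n\le\frac{B\chi}{\log m}.$$

*In particular, $\Delta_{2m}\le B\chi/(m\log m)$.*

*(ii) Let $K$ be even, let $X$ be uniform on the probability simplex, and let $p(X)=X$. Then $\chi<2$ and $\Delta_n\ge bK^{-2}n^{-1-2/K}$ for all $n\ge1$.*

Taking $K=2\lceil\log(m+1)\rceil$ in (ii) gives

$$\sum_{n>m}\Delta_n\ge\frac{b}{2K}(m+1)^{-2/K}\ge\frac{b}{2eK}.$$

Thus the order $1/\log m$ in (i) is exact over distributions with $\chi\le2$.

Part (i) extends to a real-valued response. There $2G(f)$ is Kendall's tau between $f(X)$ and $Y$, without adjustment for ties, and $\chi$ is taken to be the supremum of its values over finite discretizations of $Y$. Discretizing $Y$ into intervals changes $G(f)$ by at most the probability that $Y\ne Y'$ and both fall in the same interval. This bound is uniform in $f$ and can be made arbitrarily small, so each finite partial sum in (i) passes to the limit.

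## 6 Conclusion

The rank of the cost matrix determines how quickly rankings with finitely many grades approach the best possible risk. With rank $2r$, a constant multiple of $\varepsilon^{-r/(r+1)}$ grades always suffices for excess risk $\varepsilon$. This many are necessary whenever the class probabilities have a density. The costs for which Uematsu and Lee obtained an explicit optimum form the first level of this hierarchy.

Two refinements remain open. Our constant $B_r$ comes from a compactness argument, and its growth in $r$ is not determined. Also, Theorem 3 is sharp for tail sums, but for a single $m$ it only places the worst case over all $K$ and $\chi\le2$ between the orders $1/(m\log^2m)$ and $1/(m\log m)$.

# Appendix

## Proof of Lemma 1

Suppose first that the $\phi_k$ are constant on the cells of a finite partition. Independently for each cell, assign it grade $k$ with probability $\phi_k$. Since $\omega(v,v)=0$ for every $v$, only pairs of distinct cells contribute to the gain, and the same is true of the area in the statement. By independence and bilinearity, the expected gain equals that area. The area is therefore at most $G_m$.

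A general $(\phi_1,\dots,\phi_m)$ is a uniform limit of measurable maps into the simplex with finitely many values. The result follows by continuity. □

## Proof of Lemma 2

The first step is a variant of Lemma 3.5 in Haim-Kislev (2019). Cut each $v_k$ into finitely many pieces, which are non-negative multiples of $v_k$ with coefficients summing to one. Arrange all the pieces in any order.

Independently for each $k$, select one piece of $v_k$ with probability equal to its coefficient, and order the $v_k$ as their selected pieces are ordered. Two pieces of the same vector contribute no area, so the expected area of this permutation equals the area of the arrangement. Hence no arrangement of pieces has area greater than $A([0,1])$.

By (2), rearranging the pieces of the arc over $I$ among themselves changes the total area by the change in the area of that arc. Thus no arrangement of pieces of this arc has area greater than $A(I)$.

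Exchanging the arcs over two adjacent intervals $I,J$ changes the area by $-2\omega(v(I),v(J))$. This proves (T1).

For (T2), note that for any vectors $x,y,z$, the areas of the sequences $(x,y,z)$ and $(z,x,y)$ add up to $2\omega(x,y)$. Consequently,

$$\text{one of }(x,y,z)\text{ and }(z,x,y)\text{ has area at least }\omega(x,y). \tag{5}$$

Let $e_k$ be the edges of the arc over $I$. Any $u,v\in Z(I)$ can be written as $u=\sum\phi_ke_k$ and $v=\sum\psi_ke_k$ with $\phi_k,\psi_k\in[0,1]$. Cut $e_k$ into $\phi_ke_k/2$, $\psi_ke_k/2$ and the remainder. This gives three groups of pieces, the first two with sums $u/2$ and $v/2$.

Each group can be ordered so as to have non-negative area, because reversing a sequence changes the sign of its area. By (5), some arrangement has area at least $\omega(u,v)/4$, so $\omega(u,v)\le4A(I)$. Exchanging $u$ and $v$ gives (T2). □

## Proof of Proposition 1

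We use induction on $r$. For $r=0$ all areas vanish, and $L_0=1$ suffices. Let $r\ge1$, $d=2r$ and $\alpha=\alpha_r$. Forms of smaller rank are covered by the induction hypothesis if $L_r\ge L_{r-1}$.

After passing to the quotient by the kernel of $\omega$, we may assume that $\omega$ is the standard symplectic form on $\mathbb R^d$. Thus $\omega(x,y)=\langle\Omega x,y\rangle$ for an orthogonal matrix $\Omega$. A linear map is *symplectic* if it preserves $\omega$. Such a map also preserves volume.

Tautness is preserved by symplectic maps, translations, dilations, restriction to subintervals and reparametrization at constant speed. We call an interval $I$ *$w$-round* if, for some symplectic $T$, the convex hull of $T\gamma(I)$ contains a closed Euclidean ball of radius $w$.

Dividing (T1) by $t_3-t_2$ or by $t_2-t_1$ and passing to the limit gives, for almost every $t$,

$$\omega(\gamma(t)-z,\gamma'(t))\ge0\qquad\text{for all }z\in\operatorname{conv}\gamma([0,1]). \tag{6}$$

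We need three lemmas.

**Lemma 3.** *Let $q$ be an integrable $\mathbb R^d$-valued function on a measure space, and let $a>0$. Suppose that $|\omega(\int\phi q,\int\psi q)|\le4a$ for all measurable $\phi,\psi$ with values in $[0,1]$. Then some symplectic $T$ satisfies $\int|Tq|\le\Lambda\sqrt a$, where $\Lambda=5d^{3/2}$.*

*Proof.* The set $H=\{\int\phi q:|\phi|\le1\}$ is bounded, convex and symmetric, and $|\omega|\le16a$ on $H\times H$. A sufficiently small closed neighborhood $H'$ of $H$ is a symmetric convex body with $|\omega|\le25a$ on $H'\times H'$.

By John's theorem (John 1948), there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset H'\subset\sqrt d\,\mathcal E$. By Williamson's normal form (Williamson 1936), some symplectic $T$ maps $\mathcal E$ onto

$$\Big\{\sum_{j=1}^r(x_j^2+y_j^2)/\rho_j^2\le1\Big\},$$

where $(x_j,y_j)$ are the conjugate coordinate pairs. Evaluating $\omega$ on the two semiaxes in the $j$th plane gives $\rho_j^2\le25a$. Hence $TH$ lies in the centered ball of radius $5\sqrt{da}$.

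Taking $\phi$ to be the sign of the $k$th coordinate of $Tq$ gives $\int|(Tq)_k|\le5\sqrt{da}$. Sum over $k$. □

**Lemma 4.** *For each $\rho\in(0,1]$ there is $M=M(d,\rho)\ge1$ with the following property. Suppose that $\gamma$ is taut, $A([0,1])\le1$ and $[0,1]$ is $\rho$-round. For $0<\varepsilon\le1$, a family of nonoverlapping $\rho\sqrt\varepsilon$-round intervals, each of area at most $\varepsilon$, has at most $M\varepsilon^{-\alpha}$ members.*

*Proof. Step 1: reduction to a monotone arc.* Apply a symplectic map so that the convex hull of $\gamma([0,1])$ contains a ball of radius $\rho$, with center $z$ say. Applying (6) to all points of this ball gives

$$\omega(\gamma(t)-z,\gamma'(t))\ge\rho|\gamma'(t)|\qquad\text{a.e.} \tag{7}$$

The integral of the left side is $A([0,1])-\omega(z-\gamma(0),\gamma(1)-\gamma(0))$. The subtracted term is non-negative: this follows from (T1) when $z$ is a point of the curve, and by convexity for $z$ in its hull. So $\gamma$ has length at most $1/\rho$.

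Cut $[0,1]$ into at most $3/\rho^2$ sections whose arcs have length at most $\rho/2$. At most $3/\rho^2$ members of the family contain a cut point in their interior. It therefore suffices to count the members within one section.

Let $t_0$ be the left endpoint of that section, and put $g(x)=\omega(\gamma(t_0)-z,x)$. By (7), $g(\gamma')\ge\rho|\gamma'|/2$ almost everywhere on the section. Since $|\gamma(t_0)-z|\le1/\rho$, the total increase of $g\circ\gamma$ over the section is at most $1/2$.

Each member $I$ in the section has $g(v(I))>0$, because its arc is not constant. For $h$ an integer power of two, let $\mathcal I_h$ consist of those with $h/2<g(v(I))\le h$, and let $n_h$ be their number. Then

$$n_h\le1/h. \tag{8}$$

Moreover, for $I\in\mathcal I_h$ and $u\in Z(I)$,

$$0\le g(u)\le h\qquad\text{and}\qquad|u|\le2h/\rho. \tag{9}$$

*Step 2: bounded overlap.* Write $s_I$ for the left endpoint of $I\in\mathcal I_h$. The convex set $Z(I)$ contains $\gamma(I)-\gamma(s_I)$. By roundness it contains a translate $z_I+2\mathcal E_I$, where

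$$\mathcal E_I=\{e:|T_Ie|\le\rho\sqrt\varepsilon/2\}$$

and $T_I$ is symplectic. Call $Q_I=z_I+\mathcal E_I$ the core of $I$. Applying (9) to $z_I\pm2e$ shows that $|g(e)|\le h/4$ for $e\in\mathcal E_I$.

By (6), for every $s\in[0,1]$ and almost every $t\in I$,

$$\omega(\gamma(s)-\gamma(s_I),\gamma'(t))\le\omega(\gamma(t)-\gamma(s_I),\gamma'(t)),$$

and the right side is non-negative. Multiplying by $\phi(t)\in[0,1]$ and integrating gives

$$\omega(\gamma(s)-\gamma(s_I),u)\le A(I)\le\varepsilon\qquad\text{for all }u\in Z(I). \tag{10}$$

Suppose that $I,J\in\mathcal I_h$ and $q\in Q_I\cap Q_J$. Put $x=\gamma(s_J)-\gamma(s_I)$. For $e\in\mathcal E_I$ we have $q+e\in Z(I)$ and $q\in Z(J)$. Applying (10) to $I$ and to $J$ gives

$$\omega(x,q+e)\le\varepsilon\qquad\text{and}\qquad\omega(-x,q)\le\varepsilon .$$

Thus $\omega(x,e)\le2\varepsilon$ for all $e\in\mathcal E_I$. This means that $|T_Ix|\le4\sqrt\varepsilon/\rho$, that is, $x\in8\rho^{-2}\mathcal E_I$. Hence $|g(x)|\le2h/\rho^2$.

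The numbers $g(\gamma(s_J))$, $J\in\mathcal I_h$, are more than $h/2$ apart. It follows that no point lies in more than $8/\rho^2+1\le9/\rho^2$ of these cores.

*Step 3: volume.* Each core has the volume of a ball of radius $\rho\sqrt\varepsilon/2$. By (9), all the cores lie in the centered ball of radius $2h/\rho$. Step 2 therefore gives

$$n_h\le9\rho^{-2}(4/\rho^2)^d\,h^d\varepsilon^{-r}. \tag{11}$$

Sum (11) over $h\le\varepsilon^\alpha$ and (8) over $h>\varepsilon^\alpha$. Since $d\alpha-r=-\alpha$, both geometric series are bounded by $\varepsilon^{-\alpha}$ times a constant depending only on $d$ and $\rho$. □

**Lemma 5.** *Let $0<\theta<1$ and $N=\lfloor L_{r-1}(\theta/2)^{-\alpha_{r-1}}\rfloor$. There is $\rho\in(0,1]$, depending only on $r$ and $\theta$, with the following property. If $\gamma$ is taut, $A([0,1])\le1$ and there are $N$ nonoverlapping intervals of area at least $\theta$, then $[0,1]$ is $\rho$-round.*

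*Proof.* Otherwise there are such curves $\gamma_n$ for which $[0,1]$ is not $(1/n)$-round. By (T2) and Lemma 3, a symplectic map reduces the length of $\gamma_n$ to at most $\Lambda$. After translating and reparametrizing, we may assume that $\gamma_n(0)=0$ and $|\gamma_n'|\le\Lambda$.

Along a subsequence, $\gamma_n\to\gamma$ uniformly, $\gamma_n'\to\gamma'$ weakly in $L^2$, and the endpoints of the $N$ intervals converge. The single-integral formula for $A$ shows that the area of each fixed interval converges. Areas are also Lipschitz in the endpoints, uniformly in $n$. Finally, $\int_I\phi\gamma_n'\to\int_I\phi\gamma'$ for each bounded $\phi$. Hence $\gamma$ is taut, has total area at most one, and has $N$ nonoverlapping intervals of area at least $\theta$.

If $\gamma$ passed through $d+1$ affinely independent points, the hulls of the $\gamma_n$ would eventually contain balls of a fixed radius. So $\gamma$ lies in a hyperplane through the origin, on which $\omega$ has rank $2r-2$.

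By the induction hypothesis, $[0,1]$ has a partition into at most $N$ intervals of area at most $\theta/2$. Each of the $N$ intervals of area at least $\theta$ must contain a division point in its interior. There are at most $N-1$ division points, a contradiction. □

We now complete the induction. Since $\alpha_{r-1}<\alpha$, we can fix $\theta$ so small that the number $N$ in Lemma 5 satisfies

$$1\le N\le\theta^{-\alpha}/2.$$

Take $\rho$ from Lemma 5 and then $M$ from Lemma 4.

Construct nested partitions in which intervals of generation $k$ have area at most $\theta^k$. Generation zero is $[0,1]$. From an interval of generation $k$, successively remove initial intervals of area exactly $\theta^{k+1}$ until the remainder has area at most $\theta^{k+1}$. The removed intervals and the remainder are its children. By superadditivity there are at most $2/\theta$ of them.

Call an interval of generation $k$ *round* if it is $\rho\theta^{k/2}$-round, and *flat* otherwise. After rescaling, the two lemmas give the following bounds.

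- A flat interval has at most $N$ children, by Lemma 5.
- A round interval of generation $j$ contains at most $M\theta^{-\alpha(k-j)}$ round intervals of generation $k\ge j$, by Lemma 4.

Classify each interval of generation $n$ by its chain of ancestors, itself included. At most $N^n$ chains are entirely flat. The number of chains whose first and last round members belong to generations $j$ and $k$ is at most

$$N^j\cdot M\theta^{-\alpha(k-j)}\cdot\frac2\theta N^{n-k}\le\frac{2M}{\theta}\,\theta^{-\alpha n}\,2^{-j}\,2^{-(n-k)} .$$

Summing over $0\le j\le k\le n$ shows that generation $n$ has at most $(1+8M/\theta)\theta^{-\alpha n}$ intervals. The least $n\ge0$ with $\theta^n\le\varepsilon$ gives the required partition, with

$$L_r=\max\{L_{r-1},\,(1+8M/\theta)\theta^{-\alpha}\}.$$

□

## Proof of Theorem 1

Put $B_r=L_r^{2+1/r}$. Since $0\le\Delta_m\le G^*$, we may assume that $G^*>0$ and $m\ge L_r$.

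Divide the polygon in (3) by $\sqrt{G^*}$, and apply Proposition 1 with $\varepsilon=(L_r/m)^{2+1/r}$. This gives a partition into at most $m$ intervals, each of area at most $\varepsilon G^*$ for the original polygon. Therefore

$$\Delta_m\le\delta+m\varepsilon G^*=\delta+B_rG^*m^{-1-1/r}.$$

Let $\delta\to0$. □

## Proof of Theorem 2

For a measurable set $S\subset\mathcal X$, define

$$Z_S=\big\{E[\phi(X)p(X)\mathbf 1\{X\in S\}]:0\le\phi\le1\big\},\qquad\kappa(S)=\sup_{u,v\in Z_S}\omega(u,v).$$

Let $f$ have level sets $S_1,\dots,S_m$, some possibly empty. Take $u_k,v_k\in Z_{S_k}$, given by functions $\phi_k,\psi_k$. Divide $S_k$ into three consecutive fractional grades with weights $\phi_k/2$, $\psi_k/2$ and $1-(\phi_k+\psi_k)/2$, ordered according to (5).

The resulting sequence of $3m$ vectors has area at least $G(f)+\frac14\sum_k\omega(u_k,v_k)$. By Lemma 1 this is at most $G^*$. Hence

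$$G^*-G(f)\ge\frac14\sum_{k=1}^m\kappa(S_k). \tag{12}$$

Let $d=2r$, and choose a linear surjection $\Pi:\mathbb R^K\to\mathbb R^d$ that carries $\omega$ to the standard symplectic form. By hypothesis there is a Borel subset $F$ of the simplex, with $\beta=P(p(X)\in F)>0$, on which the law of $p(X)$ has a bounded density.

Let $U$ be independent of $X$, with density $Ku^{K-1}$ on $[0,1]$. Restricted to the event $\{p(X)\in F\}$, the law of $Up(X)$ has a bounded density and bounded support in $\mathbb R^K$. By Fubini's theorem, its image under $\Pi$ has a bounded density in $\mathbb R^d$. Since $U\le1$ and symplectic maps preserve volume, there is $M_0<\infty$ such that

$$P\big(p(X)\in F,\ |T\Pi p(X)|\le R\big)\le M_0R^d$$

for all $R>0$ and all symplectic $T$.

Put $\beta_k=P(X\in S_k,\ p(X)\in F)$. Taking $R^d=\beta_k/(2M_0)$ gives, for every symplectic $T$,

$$E\big[|T\Pi p(X)|\,\mathbf 1\{X\in S_k\}\big]\ge\frac{\beta_k}{2}\Big(\frac{\beta_k}{2M_0}\Big)^{1/d}.$$

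On the other hand, for any $a>\kappa(S_k)/4$, Lemma 3 provides a $T$ for which the left side is at most $\Lambda\sqrt a$. Thus $\kappa(S_k)/4\ge b_0\beta_k^{2+1/r}$, where $b_0>0$ depends only on $d$ and $M_0$.

As $\sum_k\beta_k=\beta$, Jensen's inequality and (12) give

$$G^*-G(f)\ge b_0\,\beta^{2+1/r}\,m^{-1-1/r}.$$

Take the infimum over $f$. □

## Proof of Corollary 1

(i) The principal submatrix of $C$ indexed by $\{1,K\}$ is invertible. Its Schur complement is skew-symmetric, with entries

$$c_{ji}-\frac{c_{1i}c_{jK}-c_{1j}c_{iK}}{c_{1K}},\qquad1<j<i<K.$$

So $r=1$ exactly when (1) holds. Apply Theorems 1 and 2.

(ii) For unit costs, subtracting consecutive rows shows that $Cv=0$ is equivalent to $v_{j+1}=-v_j$ for all $j<K$ together with $v_2+\dots+v_K=0$. The kernel has dimension zero for even $K$ and one for odd $K$. Hence $r=\lfloor K/2\rfloor$, and Theorems 1 and 2 apply. □

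## Proof of Theorem 3

(i) Give $\mathbb R^K$ the norm $\|v\|^2=\sum_jv_j^2/\pi_j$. Identify $v$ isometrically with the function in $L^2[0,1]$ that takes the values $v_j/\pi_j$ on consecutive intervals of lengths $\pi_j$. Then $\omega(u,v)=\langle u,\mathsf Sv\rangle$, where $\mathsf S$ is the integral operator with kernel $\operatorname{sign}(t-s)$.

This operator has norm at most one. If $[0,1]$ is cut into $k$ equal intervals, the block diagonal part of $\mathsf S$ has norm at most $1/k$, and the rest has rank at most $k$. Its singular values therefore satisfy $s_j(\mathsf S)\le2/j$.

Take the polygon in (3) and put $\lambda(I)=\int_I\|\gamma'\|$. Then $A(I)\le\lambda(I)^2$, and

$$\lambda:=\lambda([0,1])\le E\|p(X)\|\le\sqrt\chi .$$

*Step 1: a summed bound.* We claim that, with $B_0=200$,

$$\sum_{n\ge1}D_I(n)\le B_0\,\lambda(I)\sqrt{A(I)}\qquad\text{for every interval }I. \tag{13}$$

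We may assume that $\lambda(I)>0$. Let $e_k$ be the nonzero edges of the arc over $I$. By (T2), $|\sum_{k,l}x_ky_l\,\omega(e_k,e_l)|\le16A(I)$ whenever all $|x_k|,|y_l|\le1$.

Grothendieck's factorization theorem, whose real constant is less than two (see Pisier 2012), gives probability vectors $\mu,\nu$ such that, for all real $x,y$,

$$\Big|\sum_{k,l}x_ky_l\,\omega(e_k,e_l)\Big|\le32A(I)\Big(\sum_k\mu_kx_k^2\Big)^{1/2}\Big(\sum_l\nu_ly_l^2\Big)^{1/2}.$$

For the rest of this step, parametrize the arc on $[0,1]$ by traversing $e_k$ at constant speed in time $\{\mu_k+\nu_k+\|e_k\|/\lambda(I)\}/3$. This does not change $D_I$. The speed is at most $3\lambda(I)$, and the operator $\mathsf W$ on $L^2[0,1]$ with kernel $\omega(\gamma'(s),\gamma'(t))$ has norm at most $96A(I)$.

We have $\mathsf W=\mathsf V^*\mathsf S\mathsf V$, where $\mathsf V\phi=\int\phi\gamma'$. The Hilbert–Schmidt norm of $\mathsf V$ is at most $3\lambda(I)$, so

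$$s_{3j-2}(\mathsf W)\le s_j(\mathsf V)^2s_j(\mathsf S)\le18\lambda(I)^2/j^2 .$$

Since $\sum_{j\ge1}\min(x,y/j^2)\le2\sqrt{xy}$ for $x,y\ge0$, the trace norm satisfies

$$\|\mathsf W\|_1\le3\sum_{j\ge1}\min\{96A(I),\,18\lambda(I)^2/j^2\}\le250\,\lambda(I)\sqrt{A(I)}. \tag{14}$$

A uniformly shifted grid of mesh $1/u$ cuts $[0,1]$ into at most $\lceil u\rceil+1$ intervals. It leaves $s<t$ in the same interval with probability $(1-u(t-s))_+$. Put $\eta(x)=\operatorname{sign}(x)(1-|x|)_+$. Averaging over the shift and integrating over $0<u\le n_0$, for an integer $n_0$, gives

$$\sum_{n=2}^{n_0+1}D_I(n)\le\frac12\iint\omega(\gamma'(s),\gamma'(t))\Big\{\int_0^{n_0}\eta(u(t-s))\,du\Big\}ds\,dt .$$

The kernel in braces is a truncated Hilbert kernel. By Plancherel's theorem, its operator norm is at most

$$\int_0^\infty|\hat\eta(y)|\,\frac{dy}{y}=\int_0^\infty\frac{2(y-\sin y)}{y^3}\,dy=\frac\pi2 .$$

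Trace duality therefore bounds the sum by $(\pi/4)\|\mathsf W\|_1$, for every $n_0$. Combining this with (14) and $D_I(1)=A(I)\le\lambda(I)\sqrt{A(I)}$ proves (13).

*Step 2: iteration.* For a partition $\mathcal P$ of $[0,1]$, put $\Psi(\mathcal P)=\sum_{I\in\mathcal P}\sqrt{A(I)}$. We construct partitions $\mathcal P_k$ with

$$|\mathcal P_k|\le\exp\{5B_0(2^k-1)\},\qquad\Psi(\mathcal P_k)\le2^{-k}\lambda .$$

The trivial partition serves as $\mathcal P_0$. Given $\mathcal P_k$, put $N_k=\lceil\exp(4B_02^k)\rceil\le\exp(5B_02^k)$. Since $\sum_{n\le N_k}1/n\ge4B_02^k$, inequality (13) gives, for each $I\in\mathcal P_k$, some $n\le N_k$ with

$$nD_I(n)\le2^{-k-2}\lambda(I)\sqrt{A(I)}.$$

Form $\mathcal P_{k+1}$ by subdividing each $I$ so as to attain this $D_I(n)$. It has at most $N_k|\mathcal P_k|$ members, as required. Two applications of the Cauchy–Schwarz inequality give

$$\Psi(\mathcal P_{k+1})\le\sum_{I\in\mathcal P_k}\Big\{2^{-k-2}\lambda(I)\sqrt{A(I)}\Big\}^{1/2}\le\big\{2^{-k-2}\lambda\,\Psi(\mathcal P_k)\big\}^{1/2}\le2^{-k-1}\lambda .$$

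*Step 3: the tail sum.* Take the largest $k$ with $\exp\{5B_0(2^k-1)\}\le m$. Then $|\mathcal P_k|\le m$ and $2^{-k}\le10B_0/\log m$.

Intervals of $\mathcal P_k$ with $\lambda(I)=0$ have zero area; we leave them undivided and omit them from the sums below. For the others put $w_I=\lambda(I)/\lambda$. Dividing each into at most $\lceil nw_I\rceil$ parts produces at most $m+n$ intervals in all. Since $D_I$ is non-increasing, comparison with an integral and (13) give

$$\begin{aligned}\sum_{n\ge1}D_{[0,1]}(m+n)&\le\sum_I\sum_{n\ge1}D_I(\lceil nw_I\rceil)\le\sum_I\frac1{w_I}\sum_{j\ge1}D_I(j)\\&\le B_0\lambda\,\Psi(\mathcal P_k)\le\frac{10B_0^2\,\chi}{\log m}.\end{aligned}$$

Apply (3) to any finite partial sum and let $\delta\to0$. This proves the tail bound with $B=10B_0^2$. The bound on $\Delta_{2m}$ follows because $\Delta_n$ is non-increasing.

(ii) Here $\pi_j=1/K$ and $EX_j^2=2/\{K(K+1)\}$, so $\chi=2K/(K+1)<2$. Expansion along the first row shows by induction that the Pfaffian of $C$ is one. Hence the map $\Pi$ in the proof of Theorem 2 is invertible and preserves volume.

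Let $\sigma_K$ be the volume of the Euclidean unit ball. We use two classical inequalities.

- *Blaschke–Santaló inequality* (see Schneider 2014). A symmetric convex body $H$ and its polar $H^\circ$ satisfy $\operatorname{vol}(H)\operatorname{vol}(H^\circ)\le\sigma_K^2$.
- *Busemann–Petty centroid inequality* (Petty 1961; Lutwak et al. 2000). Among star bodies $Q$ of a given volume, the centered ball minimizes the volume of $H_Q=\{\int_Q\phi(x)x\,dx:|\phi|\le1\}$. The inequality extends to star-shaped sets with bounded measurable radial function, by approximating that function with positive continuous ones.

Let $S$ be a Borel subset of the simplex with probability $\beta>0$, and put $Q=\Pi\{ux:0\le u\le1,\ x\in S\}$. With $U$ as before, $UX$ is uniform on a solid simplex of volume $1/K!$. Therefore $\operatorname{vol}(Q)=\beta/K!$.

For $0\le\phi\le1$, the vector $K!\int_Q\phi(x)x\,dx$ lies in $\Pi Z_S$, because $E[U\phi(U\Pi X)\mid X]\in[0,1]$. It follows that $|\omega|\le w:=4\kappa(S)/(K!)^2$ on $H_Q\times H_Q$. Equivalently, $\Omega H_Q\subset wH_Q^\circ$. The Blaschke–Santaló inequality now gives

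$$w\ge\{\operatorname{vol}(H_Q)/\sigma_K\}^{2/K}.$$

Define $R$ by $\sigma_KR^K=\beta/K!$. If $Q$ is replaced by the centered ball of radius $R$, then $H_Q$ becomes a ball of radius $(\beta/K!)R\,E|\xi_1|$, where $\xi$ is uniform on the unit ball. Since $E\xi_1^2=1/(K+2)$ and $E\xi_1^4\le3/(K+2)^2$, Hölder's inequality gives $(E|\xi_1|)^2\ge1/\{3(K+2)\}$. The centroid inequality therefore yields

$$\kappa(S)\ge\frac{\beta^2R^2}{12(K+2)}.$$

Finally, $\sigma_K^{2/K}\le2\pi e/K$ and $(K!)^{2/K}\le K^2$, so $R^2\ge\beta^{2/K}/(2\pi eK)$. Thus $\kappa(S)\ge4bK^{-2}\beta^{2+2/K}$ for an absolute constant $b>0$. Applying (12) and Jensen's inequality to the level sets of a function with at most $n$ values completes the proof. □
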